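# What Does a Misspecified Crowd Believe? A Variational Principle for Non-Bayesian Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A misspecified Bayesian ends up believing the state that minimizes relative entropy. This paper establishes the corresponding principle for a society that repeatedly pools its beliefs. The state space is any finite set, the network is strongly connected and aperiodic, and individuals may use different smooth pooling rules. When each signal is sufficiently weak, and barring ties, society almost surely selects a local minimizer of an explicit quadratic function of beliefs, the *group entropy*. Every local minimizer is selected with positive probability. The minimizer determines exactly which states survive, and it approximates the time average of beliefs. Among identical individuals, oscillating beliefs approximately follow a Dirichlet distribution, and DeGroot averaging in a group of $n$ multiplies the specification error by $n$. Two people who would each learn the truth alone can together become certain that it is false.

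JEL Classification: D83, D85

Keywords: Social learning, model misspecification, group irrationality, networks

> "Men, it has been well said, think in herds; it will be seen that they go mad in herds, while they only recover their senses slowly, and one by one."
>
> —Charles Mackay, *Extraordinary Popular Delusions and the Madness of Crowds*

## 1 Introduction

For a person who learns alone, the consequences of a wrong model are well understood. Her belief concentrates on the states that best fit the data, as measured by relative entropy (Berk, 1966). A static minimization problem thus replaces a stochastic process. Most people, however, also learn by talking to others. Is there a minimization problem that describes what a group comes to believe?

Chen (2025) shows that Berk's criterion is not the answer. In his model, individuals alternate between pooling their beliefs and updating on private signals. The group may fail to learn even when each member would succeed alone, a phenomenon he calls *group irrationality*. His tool is a pairwise comparison of states, the weighted $p$-entropy, which identifies the states to which beliefs can converge and settles the two-state case. With more states, its almost-sure predictions are partial. When beliefs oscillate, it generally leaves open which states survive, how much weight they receive, and whether the truth is among them. The following example shows what can happen.

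**Example 1** (Rejecting the Truth)**.** There are three states, $L$, $C$ and $R$, and two individuals. In each period they average their beliefs, and then each observes an independent signal consisting of two signs, $(s',s'')\in\{-1,1\}^2$. A signal has probability $\frac14[1+\varepsilon(xs'+ys'')]$, where $\varepsilon>0$ is small and $(x,y)$ is as follows.

| | $L$ | $C$ | $R$ |
|---|---|---|---|
| True model | $(-1,0)$ | $(0,1/2)$ | $(1,0)$ |
| Perceived model | $(-1,1)$ | $(0,3/2)$ | $(1,1)$ |

Both individuals overestimate the second sign by the same amount in every state. Alone, each would learn the state, whatever it is. Now let the state be $C$. The results below imply that their beliefs in $C$ almost surely converge to **zero**. Their beliefs in $L$ wander forever, with a long-run distribution close to uniform on $[0,1]$.

This paper characterizes long-run beliefs when communication is frequent relative to the arrival of information, so that each signal is weak. I define the *group entropy* of a belief. It equals the belief's average relative entropy, less a reward for the disagreement that its states generate among individuals. The network and the pooling rules enter only through a vector of influence weights and one curvature matrix.

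Theorem 1 is the main result. Society almost surely selects a local minimizer $q$ of the group entropy, and every local minimizer is selected with positive probability. States outside the support of $q$ vanish exponentially. Each state inside it is believed with near certainty infinitely often, and the time average of beliefs is close to $q$. The theorem covers convergence, oscillation and path dependence together, and it needs no ranking of states. Theorem 2 describes the long-run distribution of the oscillations.

Three implications follow. First, the orders of pooling that deliver correct learning form an explicit interval, for any number of states (Proposition 1). Second, a DeGroot society of identical individuals with influence weights $w_i$ behaves like one Bayesian whose specification error has been multiplied by $1/\sum_iw_i^2$ (Proposition 2). This is the factor by which weighted averaging reduces the variance of independent noise. The networks that best remove noise therefore magnify a shared error the most. Third, individual consistency places almost no restriction on the group's long-run belief (Proposition 3).

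### 1.1 Related Literature

**Non-Bayesian Social Learning.** The model builds on DeGroot (1974), Jadbabaie et al. (2012) and Molavi et al. (2018). Under correct specification, Oukaci et al. (2026) obtain learning with heterogeneous and time-varying rules, and Kayaalp et al. (2022) compare the speeds of arithmetic and geometric pooling. Under misspecification, log-linear pooling minimizes an average of relative entropies (Nedić et al., 2017). That is the case in which the group entropy is linear. The closest paper is Chen (2025), whose weighted $p$-entropy turns out to measure the slopes of the group entropy at the vertices of the simplex. His results allow signals of any strength. Mine require weak signals, and they describe almost every path.

**Misspecified Learning.** Bohren and Hauser (2021) and Frick et al. (2023) develop stability criteria for point-mass beliefs. Fudenberg et al. (2017) solve a continuous-time problem with two candidate models, and Esponda et al. (2021) study nonconvergence through action frequencies. Frick et al. (2020) show, through a different mechanism, that small errors can defeat social learning. Bervoets et al. (2025) show that a single learner who gives vanishing weight to her Bayesian update approaches the best-fitting *mixture* of her models. The objective of a DeGroot group lies between theirs and Berk's.

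**Evolutionary Dynamics.** The proofs reduce social learning to a perturbed replicator dynamic and borrow several ideas from that literature. Time averages of replicator dynamics track best replies (Hofbauer et al., 2009), also under noise (Bravo and Mertikopoulos, 2017), and fictitious play converges in potential games (Monderer and Shapley, 1996). Hofbauer and Imhof (2009) relate time averages of stochastic replicator dynamics to equilibria, give conditions for transience, and find Dirichlet invariant distributions. General stochastic population systems have been classified for three species (Hening et al., 2022). The new steps here are to show that belief pooling has a potential, and to use it to identify exactly which equilibria occur, in any dimension and at a fixed signal strength.

Section 2 describes the model and Section 3 defines the group entropy. Section 4 states the characterization, and Section 5 applies it. Section 6 considers strong signals and Section 7 concludes. Proofs are in the Appendix.

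## 2 Model Setup

There are $n\ge2$ individuals and a finite set $\Theta$ of at least two states. The true state is $\theta^*$. Individual $i$ starts from a full-support prior $\mu_{i,0}$, and each period $t=1,2,\dots$ has two stages.

### 2.1 Social Learning Stage

Individual $i$ pools the previous period's beliefs into

$$v_{i,t}(\theta)=\frac{\psi_i(\mu_{1,t-1}(\theta),\dots,\mu_{n,t-1}(\theta))}{\sum_{\theta'}\psi_i(\mu_{1,t-1}(\theta'),\dots,\mu_{n,t-1}(\theta'))}.\tag{1}$$

**Assumption 1** (Smooth Pooling)**.** *Each $\psi_i:\mathbb R^n_{++}\to\mathbb R_{++}$ is three times continuously differentiable and homogeneous of degree one, with $\psi_i(\mathbf 1)=1$. The matrix $A$ with entries $a_{ij}=\partial_j\psi_i(\mathbf 1)$ is nonnegative, and some power of it is strictly positive. Individuals have a common prior or a common rule $\psi_i$.*

The stochastic matrix $A$ is the network. Its stationary distribution $w$ gives the *influence weights*, and $h\equiv\sum_iw_i^2$ measures their concentration. The leading example is the *power mean of order $p$*,

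$$\psi_i(x)=\Big(\sum_ja_{ij}x_j^p\Big)^{1/p}.$$

Order $1$ is DeGroot's rule, and order $0$, the geometric mean, is the log-linear rule. When every row of $A$ equals $w$, there is a single social belief, as in Chen (2025).

### 2.2 Private Learning Stage

A signal profile $s_t$ is drawn from a finite set $S=\times_iS_i$ according to a distribution $l$, independently over time. Signals may be correlated across individuals. Individual $i$ observes $s_{i,t}$ and applies Bayes' rule with a perceived model $\hat l_i$:

$$\mu_{i,t}(\theta)\propto v_{i,t}(\theta)\,\hat l_i(s_{i,t}|\theta).$$

The strength of signals is indexed by $\varepsilon>0$.

**Assumption 2** (Weak Signals)**.** *There is a full-support distribution $l^0$ on $S$, with marginals $l^0_i$, such that*

$$l(s)=l^0(s)\big[1+\varepsilon\beta(s)+O(\varepsilon^2)\big],\qquad \hat l_i(s_i|\theta)=l_i^0(s_i)\big[1+\varepsilon g_i^\theta(s_i)+O(\varepsilon^2)\big].$$

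Let $\mathbb E_0$ denote expectation under $l^0$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The functions $\beta$ and $g_i^\theta$ have mean zero under $l^0$. Put $b_i\equiv\mathbb E_0[\beta\,|\,s_i]$. Thus $b_i$ describes the data that $i$ actually sees, and $g_i^\theta$ the data she expects in state $\theta$. Expanding the logarithm gives

$$\mathbb E\log\frac{\hat l_i(s_i|\theta)}{l_i^0(s_i)}=\frac{\varepsilon^2}{2}\Big(\|b_i\|^2-\|g_i^\theta-b_i\|^2\Big)+O(\varepsilon^3).\tag{2}$$

Perceptions are *consistent* if $\theta^*$ uniquely minimizes $\|g_i^\theta-b_i\|$ for every $i$. For small $\varepsilon$, each individual then learns the truth in isolation. Consistency is assumed only where stated.

### 2.3 Discussion of Assumptions

**Weak Signals.** If a period lasts $\varepsilon^2$ units of time, Assumption 2 keeps the flow of information roughly constant while communication becomes more frequent. Any full-support environment can be diluted in this way, by replacing the signal profile with a draw from $l^0$ with probability $1-\varepsilon$. True and perceived informativeness shrink together, so misspecification remains large relative to information. This differs from the underreaction limit in Chen (2025), where only perceived informativeness shrinks and group irrationality disappears.

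**Pooling Rules.** Rules of the form (1) are the weakly separable rules of Molavi et al. (2018). Chen (2025) restricts the rule only near point masses. Oscillating beliefs spend their time away from point masses, so describing them requires a restriction on the rule there too.

## 3 The Group Entropy

Let $f_i(z)\equiv\log\psi_i(e^{z_1},\dots,e^{z_n})$ and $B\equiv\sum_iw_i\nabla^2f_i(0)$. The *curvature matrix* of the society is

$$M\equiv\sum_{k\ge0}(A^k)^\top BA^k.$$

The series converges because $B\mathbf 1=0$ and $A^k\to\mathbf 1w^\top$ geometrically. It adds up the nonlinear effects of one round of disagreement as that disagreement fades through the network.

Write $g^\theta=(g_1^\theta,\dots,g_n^\theta)$, and $g^v=\sum_\theta v(\theta)g^\theta$ for $v\in\mathbb R^\Theta$. Let

$$r(\theta)\equiv\frac12\sum_iw_i\|g_i^\theta-b_i\|^2,$$

which is the weighted relative entropy of $\theta$, to leading order, in units of $\varepsilon^2$.

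**Definition 1** (Group Entropy)**.** The *group entropy* of a belief $v\in\Delta(\Theta)$ is

$$\mathcal G(v)\equiv\sum_\theta v(\theta)r(\theta)-\frac12\sum_\theta v(\theta)\,\mathbb E_0\big[(g^\theta-g^v)^\top M(g^\theta-g^v)\big].$$

The first term is Berk's criterion. To read the second, note that $\varepsilon(g_i^\theta-g_i^v)$ is approximately the revision that $i$ makes to her log belief in $\theta$. A convex rule favors states about which these revisions differ across people, and a concave rule penalizes them.

Define $K_{\theta\theta'}\equiv\mathbb E_0[(g^\theta)^\top Mg^{\theta'}]$. On the simplex, $\mathcal G$ agrees with a quadratic function whose gradient is

$$\partial_\theta\mathcal G(v)=r(\theta)-\tfrac12K_{\theta\theta}+(Kv)_\theta.\tag{3}$$

Let $D(\theta',\theta)\equiv\partial_\theta\mathcal G(\delta_\theta)-\partial_{\theta'}\mathcal G(\delta_\theta)$ be the rate at which $\mathcal G$ falls as weight moves from the point mass $\delta_\theta$ toward $\theta'$.

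**Lemma 1** (Relation to the Weighted $p$-Entropy)**.** *Under power means of order $p$, on any network, $M=p(\operatorname{diag}(w)-ww^\top)$. Hence*

$$D(\theta',\theta)=r(\theta)-r(\theta')+pJ(\theta,\theta'),\qquad J(\theta,\theta')\equiv\tfrac12\mathbb E_0\operatorname{Var}_w(g^\theta-g^{\theta'}),$$

*where $\operatorname{Var}_w$ is the weighted variance across individuals. Moreover, the weighted $p$-entropy of Chen (2025) satisfies*

$$\frac1p\,\mathbb E\log\sum_iw_i\left(\frac{\hat l_i(s_i|\theta')}{\hat l_i(s_i|\theta)}\right)^p=\varepsilon^2D(\theta',\theta)+O(\varepsilon^3).$$

Let $\Theta_q$ be the support of a belief $q$. Call $q$ *critical* if every state in $\Theta_q$ minimizes $\partial_\theta\mathcal G(q)$. Since (3) is affine, the critical beliefs are the symmetric Nash equilibria of the two-player game with payoff $D$. Chen's entropy minimizers correspond to its pure equilibria.

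Let $T_q$ be the space of vectors that are supported on $\Theta_q$ and sum to zero.

**Assumption 3** (No Ties)**.** *At every critical belief $q$: (a) no state outside $\Theta_q$ minimizes $\partial_\theta\mathcal G(q)$; and (b) the quadratic form $K$ is nondegenerate on $T_q$.*

For a given $K$, this fails only when $r$ lies in one of finitely many hyperplanes.[1] Under Assumption 3, each support carries at most one critical belief. By the usual second-order conditions, a critical belief is a local minimizer if and only if $K$ is positive definite on $T_q$, and it is then a strict one.

[1] If (b) fails, some nonzero $a\in T_q$ has $Ka\perp T_q$. Then $a^\top Kq$ depends on $q$ only through its support, so $a\cdot\nabla\mathcal G(q)=0$ is an affine restriction on $r$. If (b) holds, $q$ is an affine function of the values of $r$ on $\Theta_q$, and a tie at an outside state $\theta$ pins down $r(\theta)$.

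**Example 2** (Homogeneous Societies)**.** Call a society *homogeneous* if signals are i.i.d. across individuals under $l^0$, and $g_i^\theta$ and $b_i$ are the same for all $i$. In this case I write $g^\theta$ and $b$ for the common functions. The network and the rules remain arbitrary. With $\rho\equiv\operatorname{tr}M$,

$$\mathcal G(v)=\frac12\|g^v-b\|^2+\frac{1-\rho}{2}\sum_\theta v(\theta)\|g^\theta-g^v\|^2.\tag{4}$$

The first term is the squared bias of the belief's forecast, and the second is the variance among the models it entertains. A lone Bayesian weights them equally. Under power means $\rho=p(1-h)$, so a DeGroot society gives variance a relative weight of only $h$.

## 4 Characterization of Asymptotic Beliefs

Assumptions 1–3 are maintained in Sections 4 and 5, and $\varepsilon$ is taken to be sufficiently small given the other primitives.

### 4.1 The Variational Principle

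**Theorem 1** (Characterization of Long-Run Beliefs)**.** *There are $\bar\varepsilon>0$ and $C<\infty$, independent of the priors, such that the following holds for every $\varepsilon\in(0,\bar\varepsilon)$.*

*(i) Almost surely, society selects a local minimizer $q$ of $\mathcal G$, in the sense that for every individual $i$:*

- *(a) $\mu_{i,t}(\theta)\to0$ exponentially for every $\theta\notin\Theta_q$;*
- *(b) $\limsup_t\mu_{i,t}(\theta)=1$ for every $\theta\in\Theta_q$;*
- *(c) $\limsup_t\big|\frac1t\sum_{\tau\le t}\mu_{i,\tau}-q\big|\le C\varepsilon$.*

*(ii) Every local minimizer of $\mathcal G$ is selected with positive probability.*

The signal strength is fixed as time goes to infinity, and the set of surviving states is identified exactly. Beliefs converge when the selected minimizer is a point mass, and they oscillate otherwise. The selection is random precisely when $\mathcal G$ has several local minimizers.

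The theorem allows $\mathcal G$ to be neither convex nor concave, as may happen when some individuals use positive orders and others negative ones. With a common order, Lemma 1 determines its shape.

**Corollary 1** (Positive and Negative Orders)**.** *Suppose individuals use power means of order $p$.*

*(i) If $p\ge0$, then $\mathcal G$ is convex, and society almost surely selects its unique minimizer.*

*(ii) If $p\le0$, then $\mathcal G$ is concave, and beliefs almost surely converge to a common point mass. The limit is $\delta_\theta$ with positive probability if and only if $D(\theta',\theta)<0$ for all $\theta'\ne\theta$.*

For a positive order, the long run is therefore found by solving one convex quadratic program. In particular, a state that is locally attracting is also globally attracting.

#### 4.1.1 Proof Sketch of Theorem 1

**Reduction.** After a quadratic correction for current disagreement, society's average log belief $X_t$ obeys

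$$X_{t+1}=X_t-\varepsilon^2\nabla\mathcal G(v_t)+\varepsilon\zeta_t+O(\varepsilon^3),\qquad v_t(\theta)\propto e^{X_t(\theta)},\tag{5}$$

where $\zeta_t$ is a bounded martingale difference. Over $\varepsilon^{-2}$ periods the noise is as large as the drift, so $v_t$ itself need not settle.

**Averaging.** Because $\nabla\mathcal G$ is affine, summing (5) shows that $X_t$ is approximately $-\varepsilon^2t\,\nabla\mathcal G(\bar v_t)$, where $\bar v_t$ is the time average of beliefs. The current belief is thus nearly a best reply to the past average. This drives $\bar v_t$ toward a critical belief $q$.

**Selection.** On the face containing $q$, the quadratic form defined by the *inverse* of $K$ drifts downward whenever log odds are large. If the form is positive definite, log odds keep returning to a bounded set. Otherwise they escape at a linear rate, which is incompatible with $\bar v_t$ remaining near $q$.

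### 4.2 The Distribution of Oscillations

Let $\bar g(s)\in\mathbb R^\Theta$ have coordinates $\sum_iw_ig_i^\theta(s_i)$, and put $\Sigma\equiv\mathbb E_0[\bar g\bar g^\top]$. Fix a local minimizer $q$ that is not a point mass. Let $K_q$ and $\Sigma_q$ be the restrictions of the forms $K$ and $\Sigma$ to $T_q$, viewed as operators on $T_q$. For $x\in T_q$, let $\sigma(x)$ be the belief on $\Theta_q$ proportional to $e^{x(\theta)}$. Consider the diffusion

$$dx=-K_q(\sigma(x)-q)\,dt+\Sigma_q^{1/2}dW.\tag{6}$$

**Theorem 2** (Long-Run Distribution)**.** *The diffusion (6) has a unique invariant distribution. Let $\nu_q$ be its image under $\sigma$.*

*(i) There is a deterministic $\delta(\varepsilon)$, tending to zero with $\varepsilon$, with the following property. Almost surely on the event that $q$ is selected, every limit point of the empirical distribution of $\mu_{i,1},\dots,\mu_{i,t}$ is within Prokhorov distance $\delta(\varepsilon)$ of $\nu_q$.*

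*(ii) In a homogeneous society, $\nu_q$ is the Dirichlet distribution on $\Theta_q$ with parameters $(2\rho/h)\,q(\theta)$.*

With power means and equal influence, the parameters are $2p(n-1)q(\theta)$. A small group swings widely among the surviving states, while a large group stays close to $q$ most of the time.

## 5 Group Irrationality With Many States

### 5.1 Which Rules Deliver Correct Learning?

Suppose that perceptions are consistent and the profiles $g^\theta$ are distinct. Define

$$p_+\equiv\min_{\theta\ne\theta^*}\frac{r(\theta)-r(\theta^*)}{J(\theta,\theta^*)},\qquad p_-\equiv\min_{\theta\ne\theta^*}\max_{\theta'\ne\theta}\frac{r(\theta)-r(\theta')}{J(\theta,\theta')}.$$

**Proposition 1** (Range of Correct Learning)**.** *Under power means of order $p$, society learns the truth almost surely if and only if $-p_-<p<p_+$. Moreover, $p_-\ge p_+>0$.*

Chen (2025) shows with two states that moving the order toward zero preserves learning, and he conjectures that such findings extend to more states. Proposition 1 confirms this for weak signals. It also shows that if learning succeeds at an order $p>0$, it succeeds at $-p$.

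### 5.2 How Much Does a Crowd Magnify Errors?

**Proposition 2** (Magnification)**.** *Consider a homogeneous society with $0\le\rho<1$. The selected belief is the unique $q$ that satisfies*

$$\Theta_q=\arg\min_\theta\|g^\theta-c(q)\|,\qquad c(q)\equiv g^q+\frac{b-g^q}{1-\rho}.\tag{7}$$

*In particular, society learns the truth if and only if $g^{\theta^*}$ is the unique perceived model closest to*

$$g^{\theta^*}+\frac{b-g^{\theta^*}}{1-\rho}.$$

*Under DeGroot's rule, on any network, the factor $1/(1-\rho)$ equals $1/h$. If instead $\rho>1$, then (7) holds with $\arg\max$ in place of $\arg\min$.*

A lone Bayesian retains the model closest to the data $b$. The group retains the models closest to fictitious data, in which its own forecast error has been magnified. With DeGroot's rule and equal influence, the magnification is $n$. When $\rho>1$, only extreme points of the convex hull of the perceived models survive.

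Golub and Jackson (2010) show that averaging removes independent noise in large networks exactly when $\max_iw_i\to0$, which is equivalent to $h\to0$. Proposition 2 shows that the same condition makes learning fragile. Suppose the shared error leans toward some false state $\theta$, so that $\langle b-g^{\theta^*},g^\theta-g^{\theta^*}\rangle>0$. Then DeGroot learning fails whenever

$$h<\frac{2\langle b-g^{\theta^*},\,g^\theta-g^{\theta^*}\rangle}{\|g^\theta-g^{\theta^*}\|^2}.$$

**Remark 1** (Checking Assumption 3). Let $0<\rho<1$. Suppose $q$ solves (7) and the models $g^\theta$, $\theta\in\Theta_q$, are affinely independent. Then $q$ is a strict local minimizer of a convex function. It is therefore the only critical belief, and Assumption 3 holds.

**Example 3** (Rejecting the Truth Revisited)**.** In Example 1, $\rho=1/2$ and $b=(0,1/2)$. Let $q$ put equal weight on $L$ and $R$. Then $g^q=(0,1)$ and $c(q)=(0,0)$. The squared distance from $c(q)$ is $2$ for $L$ and $R$, and $9/4$ for $C$. So $q$ is selected. The Dirichlet parameters are $(1,1)$, which gives the uniform distribution.

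The error need not be large. Replace the true model at $C$ by $(0,a)$, and let perceptions add $(0,2a)$ in every state. Perceptions are consistent if $3a^2<1$. With $n$ equally influential individuals, $c(q)=(0,(2-n)a)$, and the truth is rejected if $(2n+1)a^2>1$. An arbitrarily small error thus makes a large enough crowd rule out the true state.

### 5.3 What Can a Crowd of Consistent Individuals Believe?

**Proposition 3** (Attainable Beliefs)**.** *Fix a network and rules with $0<\rho<1$, such as DeGroot's rule. A belief $q$ is selected in some homogeneous society with consistent perceptions if and only if $q(\theta^*)>1/2$ or $q$ gives positive weight to at least two false states.*

Consistency protects the truth against any single rival. It offers no protection against two.

## 6 Extension: Strong Signals in Large Societies

I do not claim that Theorem 1 holds for signals of arbitrary strength. One of its implications does extend, however. Under DeGroot's rule, (4) differs from the forecast error by a term of order $h$, so a large crowd nearly minimizes the error of its mixed forecast.

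Drop Assumptions 2 and 3. Let $\hat l_i^v\equiv\sum_\theta v(\theta)\hat l_i(\cdot|\theta)$, let $l_i$ be the true marginal distribution of $s_i$, and define

$$\mathcal H(v)\equiv\sum_iw_i\,\mathbb E\log\frac{l_i(s_i)}{\hat l_i^v(s_i)}.$$

**Proposition 4** (Strong Signals)**.** *Suppose there is a single social belief $v_t=\sum_iw_i\mu_{i,t-1}$, signals are independent across individuals, and perceived likelihoods are positive with ratios across states at most $\Lambda$. Then, almost surely,*

$$\limsup_{t\to\infty}\frac1t\sum_{\tau\le t}\mathcal H(v_\tau)\le\min_v\mathcal H(v)+\frac{\Lambda^4h}{2}.$$

If the best-fitting mixtures exclude the truth, a large crowd of identical, equally weighted individuals therefore gives the truth little weight on average, whatever the signal strength.

## 7 Conclusion

When communication is frequent, a society that pools beliefs solves a static minimization problem, as a lone Bayesian does. Its objective is quadratic in beliefs, whereas Berk's is linear. Convexity produces mixed minimizers and hence oscillation, and concavity produces multiple minimizers and hence path dependence. Under DeGroot's rule, the dispersed influence that removes independent noise also magnifies shared errors. The exact characterization leaves out strong signals, nonsmooth rules such as the median, and data that depend on actions.

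## A Proofs

Write $\mathbb E_t$ for expectation given $s_1,\dots,s_{t-1}$. The constants $c,C>0$, and those implicit in $O(\cdot)$, may change from line to line. They do not depend on the date, the history, the priors or $\varepsilon$, which is always taken small.

If a belief $v$ is proportional to $e^{X}$, then $v\cdot X$ equals $\log\sum_\theta e^{X(\theta)}$ minus the Shannon entropy of $v$. Hence

$$v\cdot X\ge\max_\theta X(\theta)-\log|\Theta|.\tag{8}$$

### A.1 Proof of Lemma 1

Let $a_i$ be row $i$ of $A$, written as a column. Then $\nabla^2f_i(0)=p(\operatorname{diag}(a_i)-a_ia_i^\top)$, so

$$B=p\big(\operatorname{diag}(w)-A^\top\operatorname{diag}(w)A\big).$$

The series for $M$ telescopes to $p(\operatorname{diag}(w)-ww^\top)$. By (3),

$$D(\theta',\theta)=r(\theta)-r(\theta')+\tfrac12(K_{\theta\theta}-2K_{\theta\theta'}+K_{\theta'\theta'}),$$

and the last term is $pJ(\theta,\theta')$.

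Finally, $\frac1p\log\sum_iw_ie^{pz_i}=w^\top z+\frac12z^\top Mz+O(|z|^3)$. Take $z_i=\log[\hat l_i(s_i|\theta')/\hat l_i(s_i|\theta)]$ and apply (2). □

### A.2 Proof of Theorem 1

#### A.2.1 Reduction to a Single Belief

**Lemma 2** (Reduction)**.** *There is a process $X_t\in\mathbb R^\Theta$, determined by $s_1,\dots,s_{t-1}$, that satisfies (5) with $\mathbb E_t\zeta_t=0$ and $\zeta_t=\bar g(s_t)+O(\varepsilon)$. Both $v_{i,t}(\theta)$ and $\mu_{i,t}(\theta)$ equal $v_t(\theta)(1+O(\varepsilon))$.*

*Proof.* Let $y_t(\theta),z_t(\theta)\in\mathbb R^n$ have coordinates $\log v_{i,t}(\theta)$ and $\log\mu_{i,t}(\theta)$, and put $u_t=z_t-y_t$. Bayes' rule gives

$$u_{i,t}(\theta)=\varepsilon\big(g_i^\theta-g_i^{v_{i,t}}\big)(s_{i,t})+O(\varepsilon^2).\tag{9}$$

*Step 1: Disagreement stays small.* On $\mathbb R^n$ modulo constant vectors, $A$ has spectral radius below one. Choose a norm $|\cdot|_*$ on this quotient in which $A$ contracts by a factor $\lambda<1$. Let $d_t=\max_\theta|y_t(\theta)|_*$. By Assumption 1, $d_1=0$.

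Homogeneity gives $f_i(z+k\mathbf 1)=f_i(z)+k$. So, for $|z|_*\le1$,

$$f_i(z)=(Az)_i+\tfrac12z^\top\nabla^2f_i(0)z+O(|z|_*^3).\tag{10}$$

The function $\log\sum_ja_{ij}e^{z_j}$ has the same first-order expansion, and an arithmetic average of beliefs sums to one. The logarithm of the denominator in (1) at date $t+1$ is therefore $O((d_t+\varepsilon)^2)$. Hence

$$d_{t+1}\le\lambda d_t+C\varepsilon+C(d_t+\varepsilon)^2.$$

By induction, $d_t\le2C\varepsilon/(1-\lambda)$ for all $t$.

*Step 2: Correcting for disagreement.* Define

$$\tilde X_t(\theta)=w^\top y_t(\theta)+\tfrac12y_t(\theta)^\top My_t(\theta),\qquad v_t\propto e^{\tilde X_t}.$$

Since $M\mathbf 1=0$, Step 1 gives $\tilde X_t=y_{i,t}+O(\varepsilon)$. This proves the last claim of the lemma, and it allows $v_t$ to replace $v_{i,t}$ in (9).

Write $\doteq$ for equality up to terms that do not depend on $\theta$. By (10),

$$y_{t+1}=Az_t+O(\varepsilon^2),\qquad w^\top y_{t+1}\doteq w^\top z_t+\tfrac12z_t^\top Bz_t+O(\varepsilon^3).$$

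As $M=B+A^\top MA$, it follows that $\tilde X_{t+1}\doteq w^\top z_t+\frac12z_t^\top Mz_t+O(\varepsilon^3)$. Thus $\tilde X_{t+1}-\tilde X_t\doteq I_t$, where

$$I_t(\theta)=\sum_iw_i\log\frac{\hat l_i(s_{i,t}|\theta)}{l_i^0(s_{i,t})}+y_t^\top Mu_t+\tfrac12u_t^\top Mu_t+O(\varepsilon^3).$$

In particular, $I_t=\varepsilon\bar g(s_t)+O(\varepsilon^2)$.

*Step 3: The drift.* By (2), the first term has conditional mean $\doteq-\varepsilon^2r(\theta)+O(\varepsilon^3)$. The second has conditional mean $O(\varepsilon^3)$, because $My_t=O(\varepsilon)$ and $\mathbb E_tu_t=O(\varepsilon^2)$. By (9), the third has conditional mean

$$\doteq\varepsilon^2\big[\tfrac12K_{\theta\theta}-(Kv_t)_\theta\big]+O(\varepsilon^3).$$

So $\mathbb E_tI_t\doteq-\varepsilon^2\nabla\mathcal G(v_t)+O(\varepsilon^3)$. Set $\varepsilon\zeta_t=I_t-\mathbb E_tI_t$, and obtain $X_t$ from $\tilde X_t$ by discarding the terms that do not depend on $\theta$. This leaves $v_t$ unchanged. □

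I will also use the inclusion

$$\ker\Sigma\subseteq\ker K.\tag{11}$$

Indeed, $\Sigma a=0$ means that $\sum_iw_ig_i^a(s_i)=0$ for every $s\in S$. Varying one signal at a time shows that each $g_i^a$ is constant, and hence zero. Then $Ka=0$.

#### A.2.2 Time Averages

Let $\bar v_t=\frac1t\sum_{\tau\le t}v_\tau$. Sum (5), using the affinity of $\nabla\mathcal G$ and the strong law for bounded martingale differences. Almost surely, for all large $t$,

$$X_{t+1}=-\varepsilon^2t\,\big[\nabla\mathcal G(\bar v_t)+O(\varepsilon)\big].\tag{12}$$

Define $\Gamma(v)=v\cdot\nabla\mathcal G(v)-\min_\theta\partial_\theta\mathcal G(v)$. This function is continuous and nonnegative, and it vanishes exactly at the critical beliefs. By (8) and (12),

$$v_{t+1}\cdot\nabla\mathcal G(\bar v_t)\le\min_\theta\partial_\theta\mathcal G(\bar v_t)+C\varepsilon+\frac{\log|\Theta|}{\varepsilon^2t}.$$

Also $\bar v_{t+1}-\bar v_t=(v_{t+1}-\bar v_t)/(t+1)$. Hence, whenever (12) holds and $t\ge\varepsilon^{-3}$,

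$$\mathcal G(\bar v_{t+1})\le\mathcal G(\bar v_t)-\frac{\Gamma(\bar v_t)-C\varepsilon}{t+1},\qquad|\bar v_{t+1}-\bar v_t|\le\frac2{t+1}.\tag{13}$$

**Lemma 3** (Trapping)**.** *Fix a small $\eta>0$. For $\varepsilon$ small and $T$ large, any sequence of beliefs that satisfies (13) for all $t\ge T$ eventually stays within $\eta$ of one critical belief. If it equals a local minimizer at date $T$, it stays within $\eta$ of that minimizer from then on.*

*Proof.* All balls below are centered at critical beliefs. Take $\eta$ so small that these beliefs are more than $4\eta$ apart and each local minimizer minimizes $\mathcal G$ on its $2\eta$-ball. Let $\gamma>0$ be a lower bound for $\Gamma$ outside the $\eta/2$-balls. Choose $\eta'<\eta/4$ so that $|\mathcal G-\mathcal G(q)|<\gamma\eta/32$ on the $2\eta'$-ball around each critical $q$. Take $\varepsilon$ so small that $\Gamma\ge2C\varepsilon$ outside the $\eta'$-balls, and $T$ so large that steps are shorter than $\eta'$.

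A step that starts outside the $\eta'$-balls lowers $\mathcal G$ by at least

$$\frac{\Gamma(\bar v_t)}{2(t+1)}\ge\frac{\Gamma(\bar v_t)}4\,|\bar v_{t+1}-\bar v_t|.$$

Since $\mathcal G$ is bounded and $\sum1/t=\infty$, the sequence visits the $\eta'$-balls infinitely often.

Consider an excursion between consecutive visits that starts near $q$ and moves farther than $\eta$ from $q$. Its first point lies in the $2\eta'$-ball. It then travels at least $\eta/4$ through points where $\Gamma\ge\gamma$. On leaving the $\eta$-ball it therefore satisfies $\mathcal G<\mathcal G(q)-\gamma\eta/32$.

This is impossible if $q$ is a local minimizer. In any case, the excursion ends near a critical belief of strictly lower value. Every other excursion returns to the ball it left. As there are finitely many critical beliefs, there are finitely many excursions of the first kind. □

Let $E_q$ be the event that $\bar v_t$ eventually stays within $\eta$ of the critical belief $q$. Almost surely, exactly one of these events occurs. For $\eta$ and $\varepsilon$ small, (12) and Assumption 3(a) imply that on $E_q$,

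$$v_t(\Theta\setminus\Theta_q)\to0\quad\text{exponentially}.\tag{14}$$

If $q$ is a point mass, it is a local minimizer, and (14) gives all the claims in part (i).

#### A.2.3 Dynamics on a Face

Fix a critical belief $q$ that is not a point mass. Define $K_q$, $\Sigma_q$ and $\sigma$ as in Section 4.2. Let $P$ be the orthogonal projection on $T_q$, and put $x_t=PX_t$ and $\omega_t=1+|x_t|$.

Call a date *quiet* if $v_t(\Theta\setminus\Theta_q)\le\varepsilon$. Since $P\nabla\mathcal G(q)=0$, at quiet dates (5) gives

$$x_{t+1}=x_t-\varepsilon^2K_q(\sigma(x_t)-q)+\varepsilon P\zeta_t+O(\varepsilon^3).\tag{15}$$

Let $V(x)=\frac12x^\top K_q^{-1}x$. Because $q$ is positive on $\Theta_q$, (8) implies $x\cdot(\sigma(x)-q)\ge c|x|-C$ on $T_q$. Expanding $V$ along (15) then yields constants $c_1,C_1>0$ such that, at quiet dates,

$$V(x_{t+1})-V(x_t)\le\varepsilon^2(C_1-c_1\omega_t)+m_t.\tag{16}$$

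Here $m_t=\varepsilon x_t^\top K_q^{-1}P\zeta_t$. At every date, quiet or not, $\mathbb E_tm_t=0$ and $|m_t|\le C\omega_t$.

**Lemma 4** (Noise Is Negligible)**.** *Fix a history before date $T$ and a number $L\ge\omega_T^2$. Let $\Omega_t=L+\sum_{\tau=T}^t\omega_\tau$. Then $\sum_{\tau=T}^tm_\tau=o(\Omega_t)$ almost surely. Moreover, for each $\delta>0$, with conditional probability at least $1-C\delta^{-2}L^{-1/2}$,*

$$\Big|\sum_{\tau=T}^tm_\tau\Big|\le\delta\,\Omega_t\quad\text{for all }t\ge T.$$

*Proof.* Since $|\omega_{t+1}-\omega_t|\le1$, we have $\omega_{t+1}^2\le\omega_t^2+3\omega_t$, and so $\omega_t^2\le3\Omega_t$. Therefore

$$\sum_{t\ge T}\frac{m_t^2}{\Omega_t^2}\le C\sum_{t\ge T}\frac{\omega_t}{\Omega_t^{3/2}}\le CL^{-1/2}.$$

As $\Omega_t$ is known before $s_t$ is drawn, the partial sums of $m_t/\Omega_t$ form an $L^2$-bounded martingale. Kronecker's lemma gives the first claim. Summation by parts bounds $|\sum_{\tau=T}^tm_\tau|$ by $2\Omega_t$ times the supremum of that martingale's absolute value. Doob's inequality then gives the second claim. □

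**Lemma 5** (Reachability)**.** *Fix $\varepsilon$, $R<\infty$ and $x^\circ\in T_q$. Whenever $|x_t|\le R$, the process comes within distance one of $x^\circ$ in a bounded number of periods with conditional probability bounded away from zero.*

*Proof.* By (11) and Assumption 3(b), $\Sigma_q$ is positive definite. Since $\mathbb E_0\bar g=0$, compactness gives $c>0$ such that every unit vector $a\in T_q$ has a signal profile $s$ with $a\cdot\bar g(s)\ge c$.

Now $x_{t+1}-x_t=\varepsilon P\bar g(s_t)+O(\varepsilon^2)$. Whenever $|x_t-x^\circ|>1$, some profile therefore reduces this distance by at least $c\varepsilon/2$. Every profile has positive probability. □

#### A.2.4 Proof of Part (i)

Let $W_t=\sum_{\tau\le t}\omega_\tau$. On $E_q$, all late dates are quiet by (14). Sum (16) and apply Lemma 4. Almost surely on $E_q$, for all large $t$,

$$V(x_{t+1})\le\varepsilon^2\Big(C_1t-\frac{c_1}2W_t\Big).\tag{17}$$

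Projecting (12) also gives

$$x_{t+1}=-\varepsilon^2t\,\big[PK(\bar v_t-q)+O(\varepsilon)\big].\tag{18}$$

**Case 1: $q$ is a local minimizer.** Then $V$ is positive definite, and (17) implies

$$\limsup_tW_t/t\le2C_1/c_1\qquad\text{and}\qquad x_t/t\to0.\tag{19}$$

Together with (14), (18) and the invertibility of $K_q$, this yields $\limsup_t|\bar v_t-q|\le C\varepsilon$.

By (19), $x_t$ returns to a bounded set infinitely often. By Lemma 5 and the conditional Borel–Cantelli lemma, it then comes within distance one of each point of a countable dense subset of $T_q$ infinitely often. With (14), this gives $\limsup_tv_t(\theta)=1$ for every $\theta\in\Theta_q$. Lemma 2 transfers these conclusions and (14) to every $\mu_{i,t}$, which proves (a)–(c).

**Case 2: $q$ is not a local minimizer.** I show that $E_q$ is null. There is a unit vector $a\in T_q$ with $V(a)=-4c_2<0$.

*Step 1: Almost surely on $E_q$, $|x_t|\to\infty$.* Fix $R$ and $t_0$. Let $F$ be the event that all dates from $t_0$ on are quiet and $|x_t|\le R$ infinitely often. It suffices to show that $F$ is null.

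Suppose $t\ge t_0$ and $|x_t|\le R$. Take $k$ large, depending on $R$ and $\varepsilon$, and set $L=(k+2)^2$. By Lemma 5, with probability at least some $\delta_0>0$ the process reaches a date $T$ with $|x_T-ka|\le1$. At that date, $\omega_T^2\le L$ and $V(x_T)\le-2c_2L$. With further probability at least $1/2$, the bound in Lemma 4 holds for $\delta=\min\{c_2,c_1\varepsilon^2/2\}$.

For $k$ large, $V(x)\le-c_2L$ implies both $|x|>R$ and $c_1(1+|x|)\ge2C_1$. As long as dates remain quiet, (16) therefore gives, by induction on $t'\ge T$,

$$V(x_{t'+1})\le-2c_2L-\frac{c_1\varepsilon^2}2\sum_{\tau=T}^{t'}\omega_\tau+\delta\,\Omega_{t'}\le-c_2L.$$

So $F$ fails. The conditional probability of $F$ is thus at most $1-\delta_0/2$ whenever $t\ge t_0$ and $|x_t|\le R$. By Lévy's 0–1 law, $F$ is null.

*Step 2: Escape is too fast.* By Step 1, $W_t/t\to\infty$ on $E_q$. Since $-V(x)\le C|x|^2$, (17) gives

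$$|x_{t+1}|\ge c\,\varepsilon\sqrt{W_t}\quad\text{for all large }t.$$

As $W_{t+1}\ge W_t+|x_{t+1}|$, it follows that $\sqrt{W_{t+1}}-\sqrt{W_t}\ge c\varepsilon/3$ eventually. Hence $|x_{t+1}|\ge c_3\varepsilon^2t$ eventually, where $c_3>0$ depends on neither $\eta$ nor $\varepsilon$.

But (18) gives $|x_{t+1}|\le C(\eta+\varepsilon)\varepsilon^2t$ on $E_q$. These bounds are incompatible once $\eta$, and then $\bar\varepsilon$, are chosen small enough. There are finitely many critical beliefs, so one choice works for all of them. □

#### A.2.5 Proof of Part (ii)

Fix a local minimizer $q$. By (11) and symmetry, the range of $K$ is contained in that of $\Sigma$. There are therefore bounded vectors $\lambda_t$, determined by the past, with $\Sigma\lambda_t=K(v_t-q)$.

Consider an auxiliary probability measure under which $s_t$ has conditional distribution

$$l(s)+\varepsilon\,l^0(s)\,\lambda_t\cdot\bar g(s).$$

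Under this measure $\zeta_t$ has conditional mean $\varepsilon\Sigma\lambda_t+O(\varepsilon^2)$. By (5), the drift of $X_t$ becomes $-\varepsilon^2\nabla\mathcal G(q)+O(\varepsilon^3)$. By the martingale strong law, for every large $T$ there is a history $s_1,\dots,s_T$ after which

$$X_{T+1}=-\varepsilon^2T\,\big[\nabla\mathcal G(q)+O(\varepsilon)\big].$$

This finite history also has positive probability under the true measure.

Return to the true measure and condition on that history. For $T$ large, Azuma's inequality and a union bound show that, with probability at least $1/2$,

$$\Big|\sum_{T<\tau\le t}\zeta_\tau\Big|\le\varepsilon^2t\quad\text{for all }t>T.$$

On this event, (12) holds for all $t\ge T$ with $\bar v_t$ replaced by

$$\tilde v_t=\frac1t\Big(Tq+\sum_{T<\tau\le t}v_\tau\Big).$$

So $\tilde v_t$ satisfies (13), and $\tilde v_T=q$. By Lemma 3, it stays within $\eta$ of $q$. Since $\tilde v_t-\bar v_t\to0$, the belief selected in part (i) is $q$. □

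### A.3 Proof of Corollary 1

By Lemma 1, $K$ is positive semidefinite if $p\ge0$ and negative semidefinite if $p\le0$. In the first case, the critical beliefs are the global minimizers. They form a finite convex set, which is a single point.

In the second case, $K$ is positive definite on $T_q$ only if $T_q=\{0\}$. The local minimizers are then the critical point masses, and Assumption 3(a) makes their inequalities strict. Apply Theorem 1. □

### A.4 Proof of Theorem 2

**Part (i).** Let $\mathcal L$ be the generator of (6). The drift is smooth, bounded and Lipschitz, and $\Sigma_q$ is positive definite. I use two standard facts about such a diffusion. First, its transition probabilities are equivalent to Lebesgue measure, so it has at most one invariant distribution. Second, by Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17), a probability measure $\nu$ is invariant if $\int\mathcal L\phi\,d\nu=0$ for every smooth, compactly supported $\phi$.

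Take a countable family of such functions that is dense in the $C^2$ norm. For each $\phi$ in the family, (15) and Taylor's theorem give, at quiet dates,

$$\mathbb E_t\phi(x_{t+1})-\phi(x_t)=\varepsilon^2\mathcal L\phi(x_t)+O(\varepsilon^3),$$

with a constant $C_\phi$ in the error. Sum over dates, and apply the martingale strong law and (19). Almost surely on $E_q$, the empirical distributions of $x_t$ are tight, and their limit points belong to

$$\mathcal P_\varepsilon=\Big\{\nu:\ \int|x|\,d\nu\le\frac{2C_1}{c_1},\quad\Big|\int\mathcal L\phi\,d\nu\Big|\le C_\phi\varepsilon\ \text{ for all }\phi\text{ in the family}\Big\}.$$

These deterministic sets are weakly compact and shrink as $\varepsilon$ falls. They are nonempty by Theorem 1(ii). Their intersection is therefore nonempty, and by the two facts above it consists of the unique invariant distribution. Compactness implies that $\mathcal P_\varepsilon$ lies in any given neighborhood of this distribution once $\varepsilon$ is small. Finally, $\mu_{i,t}=\sigma(x_t)+O(\varepsilon)$ at quiet dates.

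**Part (ii).** In a homogeneous society, $K_{\theta\theta'}=\rho\langle g^\theta,g^{\theta'}\rangle$ and $\Sigma_{\theta\theta'}=h\langle g^\theta,g^{\theta'}\rangle$. So $K_q=(\rho/h)\Sigma_q$, and $\rho>0$ because $K_q$ is positive definite.

Let $U(x)=\log\sum_{\theta\in\Theta_q}e^{x(\theta)}-q\cdot x$. The drift of (6) is $-(\rho/h)\Sigma_q\nabla U$. Integration by parts shows that the invariant density is proportional to

$$e^{-2\rho U(x)/h}=\prod_{\theta\in\Theta_q}\sigma(x)(\theta)^{2\rho q(\theta)/h}.$$

The map $\sigma$ carries Lebesgue measure on $T_q$ to a multiple of $\prod_{\theta\in\Theta_q}v(\theta)^{-1}dv$. This gives the stated Dirichlet density. □

### A.5 Proof of Proposition 1

If $J(\theta,\theta')=0$, the functions $g_i^\theta-g_i^{\theta'}$ agree across individuals at every signal profile. Since $n\ge2$, they are constant, and hence zero. So $J>0$ for distinct states. Consistency gives $p_+>0$, and taking $\theta'=\theta^*$ gives $p_-\ge p_+$.

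Now apply Corollary 1 and Lemma 1. For $p\ge0$, learning is almost sure if and only if $D(\theta,\theta^*)<0$ for all $\theta\ne\theta^*$, that is, $p<p_+$. For $p<0$, it is almost sure if and only if no false point mass is critical. This means that every $\theta\ne\theta^*$ has some $\theta'$ with $D(\theta',\theta)>0$, that is, $-p<p_-$. □

### A.6 Proof of Proposition 2

Up to terms that do not depend on $\theta$, (3) gives

$$\partial_\theta\mathcal G(q)\doteq\frac{1-\rho}2\|g^\theta\|^2-\langle g^\theta,b-\rho g^q\rangle\doteq\frac{1-\rho}2\|g^\theta-c(q)\|^2.$$

By Assumption 3(a), $q$ is critical if and only if (7) holds, with $\arg\max$ when $\rho>1$. Since $\rho\ge0$, $\mathcal G$ is convex, so it has only one critical belief. Theorem 1 shows that this belief is selected. Taking $q=\delta_{\theta^*}$ gives the condition for learning, and Lemma 1 gives $\rho=1-h$ under DeGroot's rule. □

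### A.7 Proof of Proposition 3

**Necessity.** Suppose $\Theta_q\subseteq\{\theta^*,\theta\}$. On this edge of the simplex, the derivative of $\mathcal G$ with respect to the weight $x$ on $\theta^*$ is

$$r(\theta^*)-r(\theta)-\frac\rho2(1-2x)\|g^{\theta^*}-g^\theta\|^2.$$

Consistency makes it negative for $x\le1/2$. So $q(\theta^*)>1/2$.

**Sufficiency.** Take a signal space large enough to carry orthonormal mean-zero functions $(e_\theta)_{\theta\in\Theta}$. Let $F=\Theta_q\setminus\{\theta^*\}$. Set $g^\theta=e_\theta$ for $\theta\in F$, and $g^\theta=3e_\theta$ for the other false states. Define a unit vector $e$ as follows:

- if $F$ is empty, $e=e_{\theta^*}$;
- if $F=\{\theta\}$, $e=-e_\theta$;
- if $|F|\ge2$, $e$ is the normalization of $\sum_{\theta\in F}q(\theta)e_\theta$.

Let $g^{\theta^*}=e$ if $q(\theta^*)>0$. Otherwise let $g^{\theta^*}=(1+\delta)e$ for a small $\delta>0$. In every case $g^q=ke$ for some $k\in(0,1]$; when $|F|=1$, this uses $q(\theta^*)>1/2$.

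Set $b=\rho g^q$, so that $c(q)=0$. The models of smallest norm are exactly those in $\Theta_q$, so (7) holds. These models are affinely independent, since for nonempty $F$ the coordinates of $e$ do not sum to one. By Remark 1 and Proposition 2, $q$ is selected.

Finally, $e$ is the unique unit vector closest to $b$, at distance below one, and it differs from every $e_\theta$ with $\theta\in F$. The other false models are at distance above two. Perceptions are therefore consistent when $\delta$ is small. □

### A.8 Proof of Proposition 4

The argument adds noise to a classical inequality for mixture weights (Cover, 1984; Csiszár and Tusnády, 1984). We have $v_{t+1}(\theta)=v_t(\theta)R_t(\theta)$, where

$$R_t(\theta)=\sum_iw_i\frac{\hat l_i(s_{i,t}|\theta)}{\hat l_i^{v_t}(s_{i,t})}\in[1/\Lambda,\Lambda].$$

Independence bounds the conditional variance of $R_t(\theta)$ by $\Lambda^2h$. Taylor's theorem then gives

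$$\mathbb E_t\log R_t(\theta)\ge\log\mathbb E_tR_t(\theta)-\Lambda^4h/2.$$

Let $q$ minimize $\mathcal H$. The first-order conditions state that $\sum_iw_i\mathbb E[\hat l_i(s_i|\theta)/\hat l_i^q(s_i)]=1$ for $\theta\in\Theta_q$. For these states, Jensen's inequality yields

$$\log\mathbb E_tR_t(\theta)\ge\sum_iw_i\,\mathbb E_t\left[\frac{\hat l_i(s_{i,t}|\theta)}{\hat l_i^q(s_{i,t})}\log\frac{\hat l_i^q(s_{i,t})}{\hat l_i^{v_t}(s_{i,t})}\right].$$

Multiply by $q(\theta)$ and sum over $\theta$. The right-hand side becomes $\mathcal H(v_t)-\mathcal H(q)$. The nonpositive process $\sum_\theta q(\theta)\log v_t(\theta)$ thus has bounded increments and drift at least $\mathcal H(v_t)-\mathcal H(q)-\Lambda^4h/2$. The martingale strong law completes the proof. □
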